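\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\dfix}{\delta_{\mathrm{BNN,fixed}}}
\newcommand{\dhyp}{\delta_{\mathrm{BNN,hyper}}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of the Minimaxity Theorems\\ for Bayesian Neural Networks}
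\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Bayesian neural network (BNN) evaluated at a fixed input defines a prior for a normal mean. Coulson and Wells proved that, for a deep ReLU network with fixed scales, the resulting Bayes rule is not minimax under quadratic loss, and that a beta-prime hyperprior makes it minimax and admissible. Their proof of non-minimaxity is a long asymptotic analysis of the posterior. We replace it with a half-page argument based on the Cauchy--Schwarz inequality and Fatou's lemma. The argument shows that no prior on $\R^p$ with a finite moment of order $2p+1$ has a minimax Bayes rule, so it also covers dropout, biases and other activations. We then obtain the results for the hyperprior, under both quadratic and Kullback--Leibler loss, from one likelihood ratio comparison.
\end{abstract}

\section{Introduction}

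A Bayesian neural network (BNN) is specified through a prior on its weights, but its statistical behavior depends on the prior that the weights induce on its output. For a finite ReLU network with Gaussian weights, \cite{zavatone} computed this induced prior in terms of Meijer-G functions. Coulson and Wells \cite{cw} used it as a prior for a normal mean and asked whether the Bayes rule is minimax. They showed that it is not when the layer scales are fixed (their Theorem 2.6). They also showed that a beta-prime hyperprior on the output variance gives a minimax and admissible rule, both for estimation and for prediction (their Theorems 3.1 and 4.1 and Corollaries 3.2 and 4.2).

Most of the work in \cite{cw} goes into the negative result, and theirs is the only earlier proof of it that we know. It begins with Stein's unbiased risk estimate and changes variables in the posterior of the latent gamma variables, one for each hidden layer. It then establishes two-sided bounds for a multivariate Laplace integral, and uses a second Laplace analysis to prove that the posterior concentrates. Our main contribution is a proof that needs none of these steps. Averaging the risk over normal priors shows that a minimax Bayes rule must have a marginal density whose logarithm varies slowly. A single finite moment of the network output rules this out.

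Several of the ideas involved are classical. The principle that minimaxity limits shrinkage, and thereby restricts the tails of the prior, goes back to \cite{straw72}, which excluded spherically symmetric proper Bayes minimax estimators in dimensions three and four. Similarly, \cite{brown71} relates the behavior of a Bayes rule to that of its marginal density at infinity. Evaluating a rule by its average risk under normal priors is the method of \cite{efronmorris}, and Lemma~\ref{lem:average} is an immediate consequence of the risk identity used there. Our step is to integrate the resulting bound over the scale of the normal prior. This requires no symmetry of the prior and no pointwise estimate of the Bayes rule.

The positive results lie closer to the existing literature. The hyperprior belongs to the power family of mixing densities introduced by \cite{straw71}, and this particular member is treated in \cite[Section 4.2.1]{fsw25}. General conditions for normal scale mixtures are given in \cite{faith,fsw98,maruyama} for estimation and in \cite{glx} for prediction. We verify the condition of \cite{baranchik} by a monotone likelihood ratio argument, a standard technique in that literature; see \cite[Lemmas 1 and 6]{bsg} for a recent account. We claim no novelty for the technique, and for quadratic loss alone the calculation of \cite{straw71} is comparably short. The gain here is that one comparison of densities replaces the two separate superharmonicity computations of \cite{cw}.

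The rest of Section 1 sets up the problem and the prior. Section 2 proves non-minimaxity for fixed scales. Section 3 treats the hyperprior under quadratic loss, and Section 4 treats prediction. Each result is followed by the idea of its proof, and the complete proofs are collected in the Supplementary Material at the end. No result of \cite{cw} is used.

\subsection{Notation}
Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\phi_v$ for the density of $N_p(\bzero,vI_p)$ and $\bZ$ for a standard normal vector in $\R^p$. The relation $a\gtrsim b$ means that $a\geq cb$ for a constant $c>0$, which may depend on the network and its input.

\subsection{Decision problem}
We observe $\bY\mid\bt\sim N_p(\bt,I_p)$ and judge a rule $\delta$ by its risk $R(\bt,\delta)=\E_{\bt}\|\delta(\bY)-\bt\|^2$. A rule is minimax if it minimizes $\sup_{\bt}R(\bt,\delta)$. It is admissible if no rule has risk that is nowhere larger and somewhere smaller. The rule $\bY$ has constant risk $p$, and the Bayes risk $p\tau/(1+\tau)$ of the prior $N_p(\bzero,\tau I_p)$ tends to $p$ as $\tau\to\infty$. Hence $\delta$ is minimax exactly when $R(\bt,\delta)\leq p$ for every $\bt$.

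For a probability measure $\pi$ on $\R^p$, let
\[
m_v(\by)=\int\phi_v(\by-\bt)\,\pi(d\bt),\qquad m=m_1 .
\]
These marginal densities are positive and smooth. Differentiating under the integral gives the familiar formula \cite{brown71} for the Bayes rule,
\begin{equation}\label{eq:bayes}
\delta_\pi(\by)=\E[\bt\mid\bY=\by]=\by+\nabla\log m(\by).
\end{equation}

\subsection{Prior}
Fix a depth $d$, widths $n_0,\dots,n_{d-1}$ and $n_d=p$, scales $\sigma_1,\dots,\sigma_d>0$, and a nonzero input $\bx\in\R^{n_0}$. Let $W_1,\dots,W_d$ be independent, where $W_\ell$ is an $n_\ell\times n_{\ell-1}$ matrix with independent $N(0,\sigma_\ell^2)$ entries. The network is
\begin{equation}\label{eq:net}
\ba_0=\bx,\qquad \ba_\ell=\ReLU(W_\ell\ba_{\ell-1})\quad(1\leq\ell<d),\qquad \bt=W_d\ba_{d-1}.
\end{equation}
As in \cite{cw}, we discard the atom at the origin. Thus the \emph{fixed scale prior} is the law of $\bt$ given $\bt\neq\bzero$, and $\dfix$ is its Bayes rule. The measure is left unnormalized in \cite{cw}, which does not affect the rule.

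The proof of non-minimaxity uses only \eqref{eq:bayes} and \eqref{eq:net}. For the remaining results we record two known facts. The first is the scale mixture form of the prior \cite{zavatone,cw}.

\begin{lemma}\label{lem:mixture}
The fixed scale prior is the law of $\sqrt V\bZ$, where
\[
V=\kappa\prod_{\ell=1}^{d-1}S_\ell,\qquad \kappa=\|\bx\|^2\prod_{\ell=1}^d\sigma_\ell^2 .
\]
Here $S_1,\dots,S_{d-1},\bZ$ are independent, and the law of $S_\ell$ is a mixture of $\chi^2_1,\dots,\chi^2_{n_\ell}$.
\end{lemma}

The variable $V$ is the effective output variance of \cite{cw}, whose gamma variables are the $S_\ell/2$. The second fact is Stein's unbiased risk estimate \cite{stein} for a scale mixture.

\begin{lemma}\label{lem:sure}
Let $V\geq0$ have any law, let $\bt\mid V\sim N_p(\bzero,VI_p)$, and let $\bY\mid\bt,V\sim N_p(\bt,vI_p)$ with $v>0$. Then $\psi(u)=\E[(v+V)^{-1}\mid\bY=\by]$ is a smooth nonincreasing function of $u=\|\by\|^2$, and
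\begin{equation}\label{eq:B}
\frac{4\Delta\sqrt{m_v(\by)}}{\sqrt{m_v(\by)}}=B(u):=u\psi(u)^2-2p\psi(u)-4u\psi'(u).
\end{equation}
For $v=1$, the Bayes rule has risk $R(\bt,\delta_\pi)=p+\E_{\bt}B(\|\bY\|^2)$.
\end{lemma}

\section{A network with fixed scales is not minimax}

In this section $p\geq1$ is arbitrary. We first show that every minimax rule is close to $\bY$ on average at large scales. We then turn this into a restriction on the moments of the prior, which the network violates.

\begin{lemma}\label{lem:average}
If $\delta(\by)=\by+g(\by)$ is minimax, then $\E\|g(t\bZ)\|^2\leq4p/t^2$ for every $t>1$.
\end{lemma}

The proof averages the inequality $R(\bt,\delta)\leq p$ over $\bt\sim N_p(\bzero,(t^2-1)I_p)$, under which $\bY$ has the law of $t\bZ$, and applies the Cauchy--Schwarz inequality.

\begin{theorem}\label{thm:moment}
If $\pi$ is a probability measure on $\R^p$ with $\int\|\bt\|^{2p+1}\pi(d\bt)<\infty$, then $\delta_\pi$ is not minimax.
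\end{theorem}

For a Bayes rule, $g=\nabla\log m$. If the rule were minimax, integrating Lemma~\ref{lem:average} over $t\in(1,s)$ would give
\[
\E\,|\log m(s\bZ)-\log m(\bZ)|\leq2p\log s .
\]
But the moment assumption makes $\log m(s\bZ)$ fall at least as fast as $-(2p+1)\log s$. The exponent $2p+1$ is chosen for convenience and has not been optimized.

\begin{theorem}[{\cite[Theorem 2.6]{cw}}]\label{thm:fixed}
For every depth and all widths and scales, $\dfix$ fails to be minimax.
\end{theorem}

Indeed, $\|\bt\|\leq\|\bx\|\prod_\ell\|W_\ell\|_F$, so the prior has all moments. In view of Lemmas~\ref{lem:mixture} and \ref{lem:sure}, it follows that $\sqrt m$ is not superharmonic, which is Theorem 2.4 of \cite{cw}.

The same reasoning applies whenever the output is bounded by a polynomial in the norms of parameters that have all moments. It therefore allows Gaussian biases and any activation of polynomial growth, with or without the atom at the origin. It also covers the dropout prior, whose non-minimaxity is examined by simulation in \cite{cw}.

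The proof in \cite{cw} gives more than the statement of the theorem, namely an excess risk of order at least $\|\bt\|^{2/d-2}$ for all large $\|\bt\|$. So that this information is not lost, we prove the following sharper bound by a separate short argument. No other result depends on it.

\begin{theorem}\label{thm:rate}
For all sufficiently large $\|\bt\|$, we have $R(\bt,\dfix)-p\gtrsim\|\bt\|^{4/d-2}$.
\end{theorem}

Here the point is that $-\log m$ is a concave function of $u=\|\by\|^2$. Crude bounds show that it has order $u^{1/d}$, and concavity converts these into a lower bound on its derivative $\psi/2$.

\section{The beta-prime hyperprior induces a minimax Bayes rule}

From now on $p\geq5$. The hyperprior of \cite{cw} draws $V$ independently of the standardized weights $W_\ell/\sigma_\ell$, and then chooses the scales so that $V$ is the effective output variance. For instance, on the event $\ba_{d-1}\neq\bzero$ one may keep $\sigma_1,\dots,\sigma_{d-1}$ fixed and put $\sigma_d^2=V/\|\ba_{d-1}\|^2$. For a constant $v_0>0$, the resulting prior $\pi_{v_0}$ is
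\begin{equation}\label{eq:hyper}
\bt\mid V\sim N_p(\bzero,VI_p),\qquad V/v_0\sim\operatorname{BetaPrime}(1,p/2-2).
\end{equation}
Thus $V$ has density proportional to $(v_0+w)^{1-p/2}$ on $w>0$, which is integrable because $p\geq5$. We write $\dhyp$ for the Bayes rule when $v_0=1$. One lemma serves both this section and the next.

\begin{lemma}\label{lem:super}
Under $\pi_{v_0}$, we have $\Delta\sqrt{m_v}\leq0$ on $\R^p$ for every $0<v\leq v_0$.
\end{lemma}

The proof writes down the posterior law of $u/(v+V)$, where $u=\|\by\|^2$. This law increases with $u$ in the likelihood ratio order, and at $u=\infty$ it is $\chi^2_{2(p-2)}$. Its mean $u\psi(u)$ is therefore nondecreasing and at most $2(p-2)$, which is Baranchik's condition.

\begin{theorem}[{\cite[Theorem 3.1]{cw}}]\label{thm:hyper}
For $p\geq5$, the rule $\dhyp$ is minimax.
\end{theorem}

\begin{corollary}[{\cite[Corollary 3.2]{cw}}]\label{cor:adm}
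For $p\geq5$, the rule $\dhyp$ is admissible.
\end{corollary}

The theorem is the case $v=v_0=1$ of the lemma. The corollary is the classical fact that a unique proper Bayes rule with finite Bayes risk is admissible.

\section{Minimaxity and admissibility of the predictive density}

\subsection{Decision problem}
Given $\bt$, let $\bX\sim N_p(\bt,v_xI_p)$ and $\bY\sim N_p(\bt,v_yI_p)$ be independent, with $v_x,v_y>0$ known. Write $p_{\bt}$ for the density of $\bY$. A predictive rule chooses a probability density $q(\cdot\mid\bX)$ on $\R^p$ and has risk
\[
R_{\KL}(\bt,q)=\E_{\bt}\KL\bigl(p_{\bt},q(\cdot\mid\bX)\bigr),\qquad \KL(f,h)=\int f\log\frac fh .
\]
The Bayes rule is $\hat p_\pi(\by\mid\bX)=\E[p_{\bt}(\by)\mid\bX]$ \cite{aitchison}.

As in \cite{cw}, we use the predictive counterpart of Stein's criterion \cite[Corollary 1 and Theorem 1(ii)]{glx}. Put $v_w=v_xv_y/(v_x+v_y)$. \emph{The minimax risk is $\frac p2\log(1+v_x/v_y)$. If $m_{v_x}$ is finite everywhere and $\Delta\sqrt{m_v}\leq0$ on $\R^p$ for all $v\in[v_w,v_x]$, then $\hat p_\pi$ is minimax.}

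\subsection{Minimaxity and admissibility}

\begin{theorem}[{\cite[Theorem 4.1]{cw}}]\label{thm:pred}
If $p\geq5$ and $v_0\geq v_x$, then $\hat p_{\pi_{v_0}}$ is minimax for Kullback--Leibler loss.
\end{theorem}

\begin{corollary}[{\cite[Corollary 4.2]{cw}}]\label{cor:pred}
Under the same assumptions, $\hat p_{\pi_{v_0}}$ is admissible among all predictive rules.
\end{corollary}

No further calculation with the prior is needed, since Lemma~\ref{lem:super} already covers the interval $[v_w,v_x]$. Admissibility again follows from uniqueness of the Bayes rule.

\section{Conclusion}
A fixed scale BNN fails to be minimax because its output has too many finite moments. Its exact density, its spherical symmetry and the concentration of its posterior are not needed to see this. The beta-prime hyperprior succeeds because its rescaled posterior precision increases to a chi-squared law whose mean is Baranchik's constant $2(p-2)$. Theorem~\ref{thm:moment} also gives a quick test for other proposals: a hyperprior that leaves the output with all its moments, such as a gamma or log-normal law on each layer variance, cannot restore minimaxity.

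\clearpage
\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thesubsection}{S\arabic{section}.\arabic{subsection}}

\part*{Supplementary Material}

The proof of non-minimaxity consists of Sections S2.1--S2.3 and can be read on its own.

\section{Proofs of Section 1}

\subsection{Proof of Lemma \ref{lem:mixture}}
\begin{proof}
Given the earlier layers, $W_\ell\ba_{\ell-1}$ is $N_{n_\ell}(\bzero,\sigma_\ell^2\|\ba_{\ell-1}\|^2I_{n_\ell})$. Without changing the law of $\bt$, we may therefore replace it by $\sigma_\ell\|\ba_{\ell-1}\|\bZ_\ell$, where the $\bZ_\ell$ are independent standard normal vectors. Put $S_\ell=\|\ReLU(\bZ_\ell)\|^2$. Homogeneity of $\ReLU$ gives $\|\ba_\ell\|^2=\sigma_\ell^2\|\ba_{\ell-1}\|^2S_\ell$, so $\bt=\sqrt V\bZ_d$. Given that $\bZ_\ell$ has $k$ positive coordinates, $S_\ell$ is $\chi^2_k$. Conditioning on $\bt\neq\bzero$ removes the value $k=0$ in each layer and preserves independence.
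\end{proof}

\subsection{Proof of Lemma \ref{lem:sure}}
\begin{proof}
Since $\bY\mid V\sim N_p(\bzero,(v+V)I_p)$, we have $m_v(\by)=(2\pi)^{-p/2}e^{-L(u)}$, where
\begin{equation}\label{eq:L}
e^{-L(u)}=\E\Bigl[(v+V)^{-p/2}\exp\Bigl\{-\frac{u}{2(v+V)}\Bigr\}\Bigr].
\end{equation}
As $(v+V)^{-1}$ is bounded, we may differentiate under the expectation. This gives $L'=\psi/2$ and $\psi'=-\frac12\operatorname{Var}((v+V)^{-1}\mid\bY=\by)\leq0$. In particular $\psi$ and $\psi'$ are bounded, and $g:=\nabla\log m_v=-\psi(u)\by$. Therefore
\[
4\Delta\sqrt{m_v}/\sqrt{m_v}=\|g\|^2+2\operatorname{div}g=u\psi^2-2p\psi-4u\psi' .
\]
Let $v=1$. The function $g$ and its first derivatives grow at most polynomially, so Gaussian integration by parts gives $\E_{\bt}[(\bY-\bt)\cdot g(\bY)]=\E_{\bt}\operatorname{div}g(\bY)$. Expanding $\|\bY-\bt+g(\bY)\|^2$ gives the risk formula.
\end{proof}

\section{Proofs of Section 2}

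\subsection{Proof of Lemma \ref{lem:average}}
\begin{proof}
Draw $\bt\sim N_p(\bzero,(t^2-1)I_p)$ and then $\bY\sim N_p(\bt,I_p)$. Then $\bY$ has the law of $t\bZ$, and $\E[\bY-\bt\mid\bY]=\bY/t^2$. Minimaxity gives $\E\|\delta(\bY)-\bt\|^2\leq p=\E\|\bY-\bt\|^2$. In particular, $A=(\E\|g(\bY)\|^2)^{1/2}$ is finite. By the Cauchy--Schwarz inequality,
\[
0\geq\E\|\bY-\bt+g(\bY)\|^2-p=A^2+\frac{2}{t^2}\,\E[\bY\cdot g(\bY)]\geq A^2-\frac{2\sqrt p}{t}\,A .
\]
Hence $A\leq2\sqrt p/t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:moment}}
\begin{proof}
Let $k=2p+1$, and for $s>1$ put
\[
D_s=\frac{|\log m(s\bZ)-\log m(\bZ)|}{\log s}.
\]
The moment assumption gives a constant $C$ such that, for all $\by$,
\[
\|\by\|^km(\by)\leq2^k\int\bigl(\|\by-\bt\|^k+\|\bt\|^k\bigr)\phi_1(\by-\bt)\,\pi(d\bt)\leq C .
\]
Hence $\liminf_{s\to\infty}D_s\geq k$ whenever $\bZ\neq\bzero$.

Suppose that $\delta_\pi$ is minimax. By \eqref{eq:bayes}, Lemma~\ref{lem:average} applies to $g=\nabla\log m$. Since $\frac{d}{dt}\log m(t\bZ)=\bZ\cdot g(t\bZ)$, Tonelli's theorem and the Cauchy--Schwarz inequality give
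\[
\E D_s\leq\frac1{\log s}\int_1^s\E\,|\bZ\cdot g(t\bZ)|\,dt\leq\frac1{\log s}\int_1^s\sqrt p\cdot\frac{2\sqrt p}{t}\,dt=2p .
\]
Fatou's lemma now gives $2p+1\leq2p$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}
\begin{proof}
Since $\ReLU$ does not increase norms, \eqref{eq:net} gives $\|\bt\|\leq\|\bx\|\prod_{\ell=1}^d\|W_\ell\|_F$. The factors are independent and have all moments, so $\bt$ has all moments. Conditioning on $\bt\neq\bzero$ only divides them by $\PP(\bt\neq\bzero)>0$. Theorem~\ref{thm:moment} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
\begin{proof}
Take $V$ from Lemma~\ref{lem:mixture} and $L$ from \eqref{eq:L} with $v=1$, and put $z=u^{1/d}$. The density of $S_\ell$ at $s$ is $e^{-s/2}$ times a finite positive combination of powers of $s$. So for large $z$,
\[
\PP(S_\ell>z)\leq e^{-z/4},\qquad \PP(z\leq S_\ell\leq2z)\geq e^{-z}.
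\]
Bound \eqref{eq:L} from below by restricting to the event that every $S_\ell$ lies in $[z,2z]$. Bound it from above by separating the event that some $S_\ell$ exceeds $z$. This yields
\[
\frac{e^{-(d-1)z-z/(2\kappa)}}{(1+\kappa(2z)^{d-1})^{p/2}}\leq e^{-L(u)}\leq(d-1)e^{-z/4}+\exp\Bigl\{-\frac{z^d}{2(1+\kappa z^{d-1})}\Bigr\}.
\]
Hence $c_1u^{1/d}\leq L(u)\leq c_2u^{1/d}$ for large $u$, with constants $0<c_1\leq c_2$. Put $K=(2c_2/c_1)^d$. Since $L'=\psi/2$ is nonincreasing,
\[
\tfrac12(K-1)\,u\psi(u)\geq L(Ku)-L(u)\geq c_2u^{1/d}
\]
for large $u$. By \eqref{eq:B}, $B(u)\geq\psi(u)(u\psi(u)-2p)$. Thus $B(u)\gtrsim u^{2/d-1}$ for large $u$, while $B\geq-2p$ everywhere because $0<\psi\leq1$.

Write $\bY=\bt+\bZ$. On the event $\|\bZ\|\leq\|\bt\|/2$ we have $\|\bt\|/2\leq\|\bY\|\leq3\|\bt\|/2$. The complement has probability at most $2^{p/2}e^{-\|\bt\|^2/16}$, by Markov's inequality applied to $e^{\|\bZ\|^2/4}$. By Lemma~\ref{lem:sure}, there is $c>0$ such that for large $\|\bt\|$,
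\[
R(\bt,\dfix)-p\geq c\|\bt\|^{4/d-2}-2p\,2^{p/2}e^{-\|\bt\|^2/16}\geq\frac c2\|\bt\|^{4/d-2}.\qedhere
\]
\end{proof}

\section{Proofs of Section 3}

\subsection{Proof of Lemma \ref{lem:super}}
\begin{proof}
Let $u=\|\by\|^2>0$ and $c=v_0-v\geq0$. The posterior density of $V$ at $w>0$ is proportional to $(v+w)^{-p/2}e^{-u/(2(v+w))}(v_0+w)^{1-p/2}$. Substitute $v+w=u/t$, so that $v_0+w=(u/t)(1+ct/u)$ and $|dw|=ut^{-2}dt$. Then $r(u):=u\psi(u)$ is the mean of the probability density
\[
f_u(t)\propto t^{p-3}e^{-t/2}\,(1+ct/u)^{1-p/2}\,\mathbf 1\{0<t<u/v\}.
\]
At $u=\infty$ this formula defines the $\chi^2_{2(p-2)}$ density, whose mean is $r(\infty):=2(p-2)$.

Let $0<u<u'\leq\infty$. On the interval $(0,u'/v)$, the ratio
\[
\rho(t)=\frac{f_u(t)}{f_{u'}(t)}\propto\Bigl(\frac{1+ct/u'}{1+ct/u}\Bigr)^{p/2-1}\mathbf 1\{t<u/v\}
\]
is nonincreasing. So, with $\mu=r(u')$,
\[
r(u)-r(u')=\int_0^{u'/v}(t-\mu)\bigl(\rho(t)-\rho(\mu)\bigr)f_{u'}(t)\,dt\leq0 .
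\]
Thus $r$ is nondecreasing and at most $2(p-2)$. Since $r'=\psi+u\psi'$, equation \eqref{eq:B} becomes
\[
B(u)=\psi(u)\bigl\{r(u)-2(p-2)\bigr\}-4r'(u)\leq0 .
\]
At the origin, $B(0)=-2p\psi(0)<0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hyper}}
\begin{proof}
Take $v=v_0=1$. Lemmas~\ref{lem:sure} and \ref{lem:super} give $R(\bt,\dhyp)=p+\E_{\bt}B(\|\bY\|^2)\leq p$ for every $\bt$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:adm}}
\begin{proof}
Write $\delta=\dhyp$, and let $\tilde\delta$ have risk nowhere larger than that of $\delta$. Draw $\bt$ from $\pi_1$. Both rules have Bayes risk at most $p$. Since $\delta$ is the posterior mean,
\[
\E\|\tilde\delta(\bY)-\bt\|^2=\E\|\delta(\bY)-\bt\|^2+\E\|\tilde\delta(\bY)-\delta(\bY)\|^2 .
\]
The last term must vanish. As $m>0$, the two rules agree Lebesgue almost everywhere, so they have the same risk at every $\bt$.
\end{proof}

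\section{Proofs of Section 4}

\subsection{Proof of Theorem \ref{thm:pred}}
\begin{proof}
The prior is proper, so $m_{v_x}$ is finite. Since $[v_w,v_x]\subset(0,v_0]$, Lemma~\ref{lem:super} verifies the criterion stated in Section 4.1.
\end{proof}

\subsection{Proof of Corollary \ref{cor:pred}}
\begin{proof}
Write $\hat p=\hat p_{\pi_{v_0}}$, and let $q$ have risk nowhere larger than that of $\hat p$. Draw $\bt$ from $\pi_{v_0}$, so that $\hat p(\cdot\mid\bX)$ is the conditional density of $\bY$ given $\bX$. We have
\[
\log\frac{p_{\bt}(\bY)}{q(\bY\mid\bX)}=\log\frac{p_{\bt}(\bY)}{\hat p(\bY\mid\bX)}+\log\frac{\hat p(\bY\mid\bX)}{q(\bY\mid\bX)} .
\]
Each term has an integrable negative part, because $\int f\,(\log(f/h))^-\leq1$ for probability densities $f$ and $h$. Taking expectations gives
\[
\E R_{\KL}(\bt,q)=\E R_{\KL}(\bt,\hat p)+\E\KL\bigl(\hat p(\cdot\mid\bX),q(\cdot\mid\bX)\bigr).
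\]
The first term on the right is finite by Theorem~\ref{thm:pred}, so the second must vanish. As $m_{v_x}>0$, we get $q=\hat p$ Lebesgue almost everywhere on $\R^p\times\R^p$. The two rules therefore have the same risk at every $\bt$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aitchison}
J.~Aitchison.
Goodness of prediction fit.
\emph{Biometrika}, 62:547--554, 1975.

\bibitem{baranchik}
A.~J. Baranchik.
A family of minimax estimators of the mean of a multivariate normal distribution.
\emph{Ann. Math. Statist.}, 41:642--645, 1970.

\bibitem{bsg}
P.~Bhagwat, W.~E. Strawderman, and E.~I. George.
Proper Bayes minimax multiple shrinkage estimation.
arXiv:2607.23717, 2026.

\bibitem{brown71}
L.~D. Brown.
Admissible estimators, recurrent diffusions, and insoluble boundary value problems.
\emph{Ann. Math. Statist.}, 42:855--903, 1971.

\bibitem{cw}
D.~A. Coulson and M.~T. Wells.
Minimaxity and admissibility of Bayesian neural networks.
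arXiv:2604.04673, 2026.

\bibitem{efronmorris}
B.~Efron and C.~Morris.
Stein's estimation rule and its competitors---an empirical Bayes approach.
\emph{J. Amer. Statist. Assoc.}, 68:117--130, 1973.

\bibitem{faith}
R.~E. Faith.
Minimax Bayes estimators of a multivariate normal mean.
\emph{J. Multivariate Anal.}, 8:372--379, 1978.

\bibitem{fsw98}
D.~Fourdrinier, W.~E. Strawderman, and M.~T. Wells.
On the construction of Bayes minimax estimators.
\emph{Ann. Statist.}, 26:660--671, 1998.

\bibitem{fsw25}
D.~Fourdrinier, W.~E. Strawderman, and M.~T. Wells.
Constructing Bayes minimax estimators through integral transformations.
arXiv:2505.07649, 2025.

\bibitem{glx}
E.~I. George, F.~Liang, and X.~Xu.
Improved minimax predictive densities under Kullback--Leibler loss.
\emph{Ann. Statist.}, 34:78--91, 2006.

\bibitem{maruyama}
Y.~Maruyama.
A unified and broadened class of admissible minimax estimators of a multivariate normal mean.
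\emph{J. Multivariate Anal.}, 64:196--205, 1998.

\bibitem{stein}
C.~M. Stein.
Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.}, 9:1135--1151, 1981.

\bibitem{straw71}
W.~E. Strawderman.
Proper Bayes minimax estimators of the multivariate normal mean.
\emph{Ann. Math. Statist.}, 42:385--388, 1971.

\bibitem{straw72}
W.~E. Strawderman.
On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution.
In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, volume~1, pages 51--55, 1972.

\bibitem{zavatone}
J.~A. Zavatone-Veth and C.~Pehlevan.
Exact marginal prior distributions of finite Bayesian neural networks.
In \emph{Advances in Neural Information Processing Systems}, volume~34, 2021.

\end{thebibliography}

\end{document}
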